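# Benign and Beneficial Interpolation in High-Dimensional Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolated nearest neighbor rule weights a neighbor at distance $R$ by $R^{-\gamma}$. In fixed dimension it improves on $k$-NN only by a constant factor, and without the cutoff $k$ its consistency requires $\gamma$ to equal the dimension. We show that both conclusions change in high dimension. For Gaussian covariates with an arbitrary sequence of covariances, we give a necessary and sufficient condition for the rule with no cutoff to overfit benignly. We also find its exact limiting risk for linear targets. The bias is that of ridge regression with $\gamma$ degrees of freedom, and the variance is negligible until $\gamma$ reaches an explicit effective dimension. On separated high-dimensional mixtures, the same rule attains the optimal risk up to a constant for every sequence of mixing weights, whereas all rank-weighted nearest neighbor rules can be polynomially worse. On some of these mixtures, every consistent kernel smoother must nearly interpolate.

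## 1 Introduction

Over-parametrized models can fit noisy labels exactly and still predict well [3, 24]. For linear regression the reason is understood in detail. Bartlett et al. [1] characterized the covariance spectra for which the minimum-norm interpolator is benign. Exact risk formulas [12, 16] show that many weak directions in the covariates act as an implicit ridge penalty. In these results the dimension is infinite or grows with the sample size.

The theory of local interpolation has been developed in fixed dimension $d$. Its basic rule, interpolated-NN, averages the labels of the $k$ nearest neighbors with weights $R^{-\gamma}$. With $k$ tuned, this rule and its kernel analogue are rate optimal [4, 5]. Xing, Song and Cheng [23] computed the leading constant of the risk. They found a U-shaped curve in the interpolation level $\gamma$, and a strict gain over $k$-NN for mild $\gamma$. The version with no cutoff, $k=n$, is Shepard's method [22]. It is consistent at $\gamma=d$ [14], with a logarithmic rate [19]. For classification, its overfitting is tempered when $\gamma>d$ and can be catastrophic when $\gamma<d$ [2].

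These results leave two questions open. First, except at $\gamma=d$, consistency comes from the explicit regularizer $k$. Can the data supply the regularization, as they do for ridgeless regression? Second, the gain found in [23] is a constant factor. It tends to one if $d\to\infty$ after $n\to\infty$, and the non-interpolating optimal weights of Samworth [21] do better. Can interpolation give more than that?

We answer both questions for the rule with no cutoff.

1. **Benign overfitting.** For Gaussian covariates with any spectrum, the rule is consistent if and only if $\gamma$ lies between two effective dimensions. One is seen at a fixed resolution, and the other at the resolution of the sample (Theorem 3.1). For eigenvalues $j^{-b}$, the condition is $\gamma\to\infty$ and $\limsup\gamma/\log n\le 2/(b-1)$.
2. **Exact risk.** The rule selects its own bandwidth, namely the ridge penalty with $\gamma$ degrees of freedom. Its risk decreases in $\gamma$ up to an explicit critical level and increases afterwards (Theorem 4.1).
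3. **Polynomial benefit.** On high-dimensional mixtures with power-law weights, the rule attains the optimal rate $n^{-b}$. No choice of rank weights does better than $n^{-b/(1+b)}$ (Theorem 5.1). Among kernel smoothers, near-interpolation can be necessary for consistency (Theorem 5.2).

The closest high-dimensional work is that of Biroli and Mézard [7]. They study kernel density estimates with a given bandwidth when $\log n$ is proportional to $d$, and identify the freezing transition of the random energy model [6, 13]. Our variance transition is of that type. Here, however, there is no given bandwidth, the spectrum is arbitrary, and we obtain the regression risk. Our mixture model follows Feldman's long-tail model [15]. That a single $k$ serves dense and sparse regions poorly is known from work on locally adaptive rules [11].

Section 2 defines the rule. Section 3 characterizes benign overfitting, Section 4 gives the risk curve, and Section 5 treats mixtures. Section 6 concludes. All proofs are in the appendices.

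## 2 Interpolation without a Cutoff

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. training samples, and let $x$ be an independent test point with the law of $X_1$. Write $\eta(x)=\mathbb E(Y\mid X=x)$ and $R_i=\|X_i-x\|$. For $\gamma>0$, interpolated-NN with $k=n$ is
$$
\widehat\eta(x)=\sum_{i=1}^n W_iY_i,\qquad W_i=\frac{R_i^{-\gamma}}{\sum_{l=1}^nR_l^{-\gamma}} .
$$
It extends continuously to $\widehat\eta(X_i)=Y_i$. It is unchanged when the covariates are rescaled, so it contains no bandwidth. We measure performance by $\mathrm{MSE}=\mathbb E(\widehat\eta(x)-\eta(x))^2$. When the noise has constant variance $\sigma^2$,
$$
\mathrm{MSE}=\sigma^2V+B,\qquad V=\mathbb E\sum_iW_i^2,\qquad B=\mathbb E\Big(\sum_iW_i\{\eta(X_i)-\eta(x)\}\Big)^2. \tag{2.1}
$$

## 3 Benign Overfitting of Interpolated-NN

### 3.1 Model Setup

In Sections 3 and 4, the covariance, the dimension, the target and $\gamma$ may all depend on $n$.

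- **A.1** $X\sim N(0,\Sigma)$ in $\mathbb R^d$ or in a separable Hilbert space. The nonzero eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots$, and $\operatorname{tr}\Sigma<\infty$.
- **A.2** $Y=\eta(X)+\varepsilon$, where $\varepsilon$ is independent of $X$, with mean zero and fixed variance $\sigma^2>0$.

Coordinates always refer to an eigenbasis of $\Sigma$. For a fixed integer $q\ge1$, let $\mathcal H_q$ be the class of targets $\phi(\langle\theta_1,x\rangle,\dots,\langle\theta_q,x\rangle)$, where $\|\theta_l\|\le1$ and $\phi$ is 1-Lipschitz.

For $\kappa>0$ put $a_j=\lambda_j/(\lambda_j+\kappa)$ and
$$
\mathrm{df}(\kappa)=\sum_j(2a_j-a_j^2),\qquad 
\mathcal I(\kappa)=\frac12\sum_j\Big\{\log\Big(1+\frac{\lambda_j}{\kappa}\Big)-a_j(1-a_j)\Big\}.
$$
The first is a classical definition of the degrees of freedom of a ridge smoother [10]. The second measures how many samples are needed to see the resolution $\kappa$: about $e^{\mathcal I(\kappa)}$. Both are continuous and strictly decreasing. Define $\kappa_\gamma$, and for real $m>1$ define $\bar\kappa_m$ and $D_m$, by
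$$
\mathrm{df}(\kappa_\gamma)=\gamma,\qquad \mathcal I(\bar\kappa_m)=\log m,\qquad D_m=\mathrm{df}(\bar\kappa_m).
$$
Set $\kappa_\gamma=0$ if $\gamma\ge\operatorname{rank}\Sigma$. We call $D_m$ the effective dimension at sample size $m$.

### 3.2 A Necessary and Sufficient Condition

**Theorem 3.1.** *Under A.1 and A.2, the following are equivalent as $n\to\infty$.*

*(i) $\sup_{\eta\in\mathcal H_q}\mathrm{MSE}\to0$.*

*(ii) $\mathrm{MSE}\to0$ for the single target $\eta(x)=x_1$.*

*(iii) $\kappa_\gamma\to0$, and*
$$
\limsup_{n\to\infty}\ \gamma/D_{n/k}\le1\quad\text{for every fixed }k\ge1. \tag{3.1}
$$
*Moreover, (3.1) alone is equivalent to $V\to0$.*

The condition $\kappa_\gamma\to0$ says that $\gamma$ eventually exceeds the effective dimension at every fixed resolution. This makes the rule local. Condition (3.1) says that $\gamma$ does not exceed the effective dimension at the scale of the nearest neighbors. This makes the rule average many labels.

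The proof starts from small-ball estimates obtained by exponential tilting, a standard method for Gaussian norms [18]. Two further arguments make the result sharp for every spectrum.

(a) The small-ball estimates have errors that are unbounded on the logarithmic scale. Log-concavity upgrades them to an asymptotically exact local power law for the distances, which is needed at the critical level.

(b) Neighbors need not be close in high dimension, so the usual bias bound in terms of $R_i$ fails. An integration by parts shows that the displacement in each fixed direction is of order at most $R_i/\sqrt\gamma$, provided no weight is close to one.

### 3.3 Examples

We call the rule *benign* when the conditions of Theorem 3.1 hold.

**Corollary 3.2.** *Assume A.1 and A.2.*

*(a) Some sequence $\gamma$ is benign if and only if $\operatorname{tr}\Sigma^2=o(\log n)$.*

*(b) If $\Sigma=I_d$, the rule is benign if and only if $d=o(\log n)$ and $\gamma/d\to1$.*

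*(c) If $\lambda_j=j^{-b}$ for all $j\geq 1$, with $b>1$, it is benign if and only if $\gamma\to\infty$ and $\limsup\gamma/\log n\le2/(b-1)$.*

*(d) Let $\Sigma=\operatorname{diag}(I_s,\tau^2I_{d-s})$, with $1\le s<d$ and $\gamma$ fixed, $\tau\to0$ and $n\tau^s\to\infty$. The rule is benign if and only if $s\le\gamma\le d$.*

For fixed $d$, part (b) recovers the single value $\gamma=d$. Part (d) shows that slight noise around a low-dimensional signal opens this value into an interval. By part (a), every fixed covariance admits a benign level. Minimum-norm regression, in contrast, is not benign for any of the spectra in part (c) [1].

## 4 Quantification of the Interpolation Effect

### 4.1 Model Assumptions

An exact formula requires that many directions be visible at the resolution of the sample.

- **A.3** $\sum_j\lambda_j^2/(\lambda_j+\bar\kappa_n)^2\to\infty$.

This holds for every fixed $\Sigma$ of infinite rank, and whenever $\operatorname{tr}\Sigma^2\to\infty$.

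### 4.2 Main Theorem

**Theorem 4.1.** *Assume A.1–A.3, $\gamma\to\infty$ and $\gamma=O(D_n)$. Let $\kappa=\max(\kappa_\gamma,\bar\kappa_n)$. Uniformly over $\eta(x)=\langle\theta,x\rangle$ with $\|\theta\|\le1$,*
$$
\mathrm{MSE}=\underbrace{\sum_j\frac{\kappa^2\lambda_j\theta_j^2}{(\lambda_j+\kappa)^2}}_{\text{Bias}}
+\underbrace{\Big(1-\frac{D_n}{\gamma}\Big)_+\Big(\sigma^2+\sum_j\frac{\kappa\lambda_j\theta_j^2}{\lambda_j+\kappa}\Big)}_{\text{Variance}}+o(1).
$$

The proof removes one coordinate and then restores it. When $\gamma$ exceeds $D_n$ by a constant factor, the weights have a Poisson–Dirichlet limit. We then use the invariance of that limit under random reweighting, as in the cavity method [8].

### 4.3 U-shaped Performance and Ridgeless Regression

The bias term is the squared bias of population ridge regression with penalty $\kappa$. For $\gamma\le D_n$, this penalty has exactly $\gamma$ degrees of freedom, the variance vanishes, and the risk decreases in $\gamma$. For $\gamma\geq D_n$, the penalty stays at $\bar\kappa_n$ and the variance increases. The limiting curve is therefore U-shaped, with its minimum at $\gamma=D_n$.

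In fixed dimension, the level of interpolation and the number of parameters are separate notions [23]. In high dimension, Theorem 4.1 identifies them. For ridgeless regression the implicit penalty solves $\sum_ja_j=n$ [12, 16]. Here it solves $\sum_j(2a_j-a_j^2)=\min(\gamma,D_n)$.

For example, let $\Sigma=I_d$ with $d\to\infty$ and $1\ll\gamma\le D_n$. Then
$$
\mathrm{MSE}=\|\theta\|^2(1-\gamma/d)+o(1),
$$
which is the bias term of minimum-norm regression trained on $\gamma$ samples.

## 5 Polynomial Benefit of Interpolation

### 5.1 Model Assumptions

Because the rule is scale free, it can select a different bandwidth in each part of a heterogeneous population. Let a hidden component $J$ equal $\ell$ with probability $p_\ell$. Given $J=\ell$, let $X\sim N(\mu_\ell,\Sigma_\ell)$ and $Y\sim\mathrm{Bernoulli}(\eta_\ell)$ be independent. Write $\tau_\ell^2=\operatorname{tr}\Sigma_\ell$.

- **A.1′** $\|\mu_\ell-\mu_{\ell'}\|\ge6\max(\tau_\ell,\tau_{\ell'})$ for $\ell\ne\ell'$.
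- **A.2′** $\gamma\ge2\log_2n$, and $\operatorname{tr}\Sigma_\ell/\|\Sigma_\ell\|\ge C_0\gamma^2\log n$ for all $\ell$, where $C_0$ is a large absolute constant.

An effective rank of order $\log^3n$ suffices. The number of components, their weights and their scales are unrestricted. Below, $\sup\mathrm{MSE}$ is taken over all $\eta_\ell\in[0,1]$, with the covariate distribution held fixed.

### 5.2 Comparison with Weighted Nearest Neighbors

A *rank-weighted rule* is $\sum_iw_iY_{(i)}$, where $Y_{(i)}$ is the label of the $i$th nearest neighbor. The vector $w\in\mathbb R^n$ is deterministic, but may depend on the covariate distribution. This class contains $k$-NN for every $k$, and the optimal weights of [21], including the signed ones. Define
$$
\mathcal R_n=\sum_\ell\min\Big(p_\ell,\frac1n\Big),\qquad
\mathcal K_n=\inf_{k>0}\Big\{\frac1k+\sum_{\ell:\,p_\ell\le k/n}p_\ell\Big\}.
$$

**Theorem 5.1.** *Under A.1′ and A.2′, the following hold for large $n$, with absolute constants $c,C>0$.*

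*(a) Interpolated-NN has $\sup\mathrm{MSE}\le C\mathcal R_n$.*

*(b) Every estimator, even one that knows the covariate distribution, has $\sup\mathrm{MSE}\ge c\mathcal R_n$.*

*(c) Every rank-weighted rule has $\sup\mathrm{MSE}\ge c\mathcal K_n$.*

| Mixing weights | Interpolated-NN | Lower bound for rank weights |
|---|---|---|
| $p_\ell\asymp\ell^{-1/(1-b)}$, $0<b<1$ | $n^{-b}$ | $n^{-b/(1+b)}$ |
| $p_\ell=2^{-\ell}$ | $n^{-1}\log n$ | $n^{-1/2}$ |

Interpolated-NN averages all the labels in the component of $x$, whether there is one or there are many. A rank-weighted rule must use the same weights in every component.

### 5.3 Necessity of Interpolation for Kernel Smoothers

One may ask whether any rule based on distances would do as well. For a nonincreasing $K=K_n:[0,\infty)\to[0,\infty)$, which includes the bandwidth, let $\widehat\eta_K(x)=\sum_iK(R_i)Y_i/\sum_iK(R_i)$, with $0/0=0$.

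**Theorem 5.2.** *There are mixtures satisfying A.1′ and A.2′, with $\mathcal R_n=O(n^{-1}\log^2n)$, that have the following property. If $\sup\mathrm{MSE}\to0$ for $\widehat\eta_K$, then the fraction of training points with $|\widehat\eta_K(X_i)-Y_i|\le1/n$ tends to one in probability.*

## 6 Conclusion

In high dimension, interpolated-NN needs no explicit regularizer. The spectrum determines exactly which interpolation levels are benign, and the level counts the degrees of freedom of an implicit ridge penalty. On heterogeneous data, the resulting adaptivity improves the rate of convergence over all rank-weighted rules.

The results have limits. Theorems 3.1 and 4.1 assume Gaussian covariates. The error in Theorem 4.1 is additive, so it gives no rate when the risk tends to zero. Theorem 5.1(c) and Theorem 5.2 concern the stated classes of rules, and do not cover methods that first cluster the data or choose $k$ locally.

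---

The appendices are organized as follows. Appendix A estimates small-ball probabilities and sums of weights. Appendix B locates the weights. Appendices C, D and E prove the results of Sections 3, 4 and 5.

Constants $c,C$ do not depend on $n$. To prove a limit, we pass freely to subsequences along which the relevant deterministic quantities converge in $[0,\infty]$.

## A Preliminary Lemmas

Write $x_j=\sqrt{\lambda_j}\,g_j$ with $g_j$ independent standard normal, and let $Z_i=X_i-x$. Let $*$ be a random index that equals $i$ with probability $W_i$, given the data and $x$. Since $(\max_iW_i)^2\le\sum_iW_i^2\le\max_iW_i$, we have $V\to0$ if and only if $\max_iW_i\to0$ in probability.

We use $t=1/\kappa$, so that $a_j=a_j(t)=t\lambda_j/(1+t\lambda_j)$. Put
$$
D(t)=\mathrm{df}(1/t),\quad I(t)=\mathcal I(1/t),\quad v(t)=\sum_ja_j^2,\quad \rho(t)^2=\frac{D(t)}t=\sum_j\lambda_j(1-a_j)(2-a_j).
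$$
The radius $\rho$ decreases from $\sqrt{2\operatorname{tr}\Sigma}$ to $0$. Let $t_\gamma=1/\kappa_\gamma\in(0,\infty]$, $\bar t_m=1/\bar\kappa_m$, $\bar t=\bar t_n$, and $t^*=\min(t_\gamma,\bar t)$.

With $\partial=t\,d/dt$ we have $\partial a_j=a_j(1-a_j)$. Hence $\partial D=2\sum a_j(1-a_j)^2$ and $\partial I=\frac12\sum a_j^2(3-2a_j)=(D-\partial D)/2$. It follows that
$$
\begin{gathered}
v\le D,\qquad \tfrac12v\le\partial I\le\tfrac32v,\qquad 0\le\partial v\le2v\le4\,\partial I,\\
0\le\partial\log D\le1,\qquad \partial\log\rho=-\partial I/D\in[-\tfrac12,0].
\end{gathered}\tag{A.1}
$$
The normalization $\lambda_1=1$ also gives
$$
\begin{gathered}
\partial\log D\ge(1+t)^{-2},\qquad v(t)\ge\tfrac14\ \ (t\ge1),\qquad I(t)\le\tfrac34t^2\operatorname{tr}\Sigma^2\le\tfrac34(1+t)^2v(t),\\
\rho(t)^2\ge\max\Big\{\frac{\operatorname{tr}\Sigma}{1+t},\ 2\operatorname{tr}\Sigma-3t\operatorname{tr}\Sigma^2\Big\}.
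\end{gathered}\tag{A.2}
$$
Lemmas A.1 and A.2 and Proposition B.1 do not use this normalization.

**Lemma A.1.** *Let $F(r)=P(R_1\le r\mid x)$. The following bounds are uniform in $\Sigma$ and $t$.*

*(a) For each $\epsilon>0$, $\;K_\epsilon:=\sup_{t>0}\{\log F(\rho(t))+I(t)-\epsilon v(t)\}_+=O_P(1)$.*

*(b) If $v(t)\ge c_0>0$, then $\log F(\rho(t))=-I(t)+O_P(\sqrt{v(t)})$.*

*Proof.* A Gaussian integral gives
$$
\mathbb E(e^{-tR_1^2/2}\mid x)=e^{-I(t)-D(t)/2-\xi(t)},\qquad \xi(t)=\tfrac12\sum_ja_j(g_j^2-1).
$$
By Markov's inequality, $F(\rho(t))\le e^{-I(t)-\xi(t)}$. Since $\mathbb E\xi(t)^2=v(t)/2$, this proves the upper bound in (b).

For $t\le t_0$, the ratio $a_j(t)/a_j(t_0)$ lies in $[0,1]$ and is nonincreasing in $j$. Abel summation and Kolmogorov's maximal inequality give
$$
P\Big(\sup_{t\le t_0}|\xi(t)|>y\Big)\le\frac{v(t_0)}{2y^2}.
$$
Apply this on $\{v\le1\}$ with $y=K$, and on $\{v\le2^k\}$ with $y=K+\epsilon2^{k-1}$ for $k\ge1$. The sum of these bounds tends to zero as $K\to\infty$. This proves (a).

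For the lower bound in (b), fix $K$ and write $v=v(t)$. Put $L=(1+K/\sqrt v)^2$, $t'=Lt$ and $v'=v(t')$. Tilt the law of $X_1$ by $e^{-t'R_1^2/2}$. Under the tilted law, $t'R_1^2$ is distributed as
$$
\sum_ja_j(t')\big(\zeta_j-\sqrt{1-a_j(t')}\,g_j\big)^2,
$$
with independent standard normal $\zeta_j$. Jointly in $(g,\zeta)$, this sum has mean $D(t')$ and variance at most $8v'$.

So with probability $1-O(K^{-2})$ over $x$, we have $|\xi(t')|\le K\sqrt{v'}$, and the event $|t'R_1^2-D(t')|\le K\sqrt{v'}$ has tilted probability at least $1/2$. Undoing the tilt,
$$
P\big(R_1^2\le\rho(t')^2+K\sqrt{v'}/t'\mid x\big)\ge\tfrac12e^{-I(t')-2K\sqrt{v'}}.
$$
The radius on the left is at most $\rho(t)$, because
$$
t'\{\rho(t)^2-\rho(t')^2\}\ge t'\!\int_t^{t'}\frac{v(s)}{s^2}\,ds=(L-1)\sum_ja_j(t)a_j(t')\ge(L-1)\sqrt{vv'/L}\ge K\sqrt{v'}.
$$
Here we used that the sum is at least $v$ and at least $v'/L$. Finally, (A.1) gives $v'\le L^2v$ and $I(t')-I(t)\le\frac32L^2v\log L\le C(K,c_0)\sqrt v$. ∎

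Let $S=\sum_iR_i^{-\gamma}$. Let $S^>(t)$ and $S^\le(t)$ be its parts with $R_i>\rho(t)$ and $R_i\le\rho(t)$, and let $N(t)=\#\{i:R_i\le\rho(t)\}$. Define
$$
\Phi(t)=-I(t)-\gamma\log\rho(t),\qquad\text{so that}\qquad d\Phi/dI=\gamma/D-1. \tag{A.3}
$$

**Lemma A.2.** *Fix $c,\epsilon>0$.*

*(a) If $\gamma\ge(1+c)D(t)$, then $S^>(t)\le O_P(1)\,ne^{\Phi(t)+\epsilon v(t)}$.*

*(b) If $D(t)\ge(1+c)\gamma$, then $S^\le(t)\le O_P(1)\,ne^{\Phi(t)+\epsilon v(t)}$.*

*(c) If $v(t)\ge c$ and $\{\log n-I(t)\}/\sqrt{v(t)}\to\infty$, then $S\ge ne^{\Phi(t)-O_P(\sqrt{v(t)})}$.*

*(d) Suppose $t_2\le\bar t$ and $t_2/t_1\to\infty$. If $c\le v\le C$ and $\Phi\ge\Phi_0$ on $[t_1,t_2]$, then $S/(ne^{\Phi_0})\to\infty$ in probability.*

*Proof.* (a) Substitute $r=\rho(s)$ and use Lemma A.1(a):
$$
\frac1n\mathbb E(S^>(t)\mid x)\le\int_{\rho(t)}^\infty F(r)\gamma r^{-\gamma-1}dr\le e^{K_\epsilon+\epsilon v(t)}\int_0^te^{\Phi}\frac\gamma D\,dI+e^{\Phi(0)} .
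$$
On $(0,t]$ we have $\gamma/D\le(1+1/c)\,d\Phi/dI$, and $\Phi(0)\le\Phi(t)$. Markov's inequality finishes the proof.

(b) In the same way,
$$
\frac1n\mathbb E(S^\le(t)\mid x)\le e^{K_\epsilon}\Big\{e^{\Phi(t)+\epsilon v(t)}+\int_t^\infty e^{\Phi+\epsilon v}\,dI\Big\}.
$$
We may decrease $\epsilon$, so that on $[t,\infty)$
$$
d(\Phi+\epsilon v)/dI\le-\frac c{1+c}+4\epsilon\le-c'<0. \tag{A.4}
$$
The integral is then at most $e^{\Phi(t)+\epsilon v(t)}/c'$.

(c) By Lemma A.1(b), $nF(\rho(t))\to\infty$ in probability. Hence $N(t)\ge nF(\rho(t))/2$ with probability tending to one. Now use $S\ge N(t)\rho(t)^{-\gamma}$.

(d) Replace $t_2$ by $\sqrt{t_1t_2}$, so that $\log n-I\to\infty$ uniformly on the interval. On $[t_1,t_2]$ define the measure $\nu=\rho(t_1)^{-\gamma}\delta_{t_1}+d(\rho^{-\gamma})$. Then $S\ge\int N\,d\nu$, and integration by parts gives
$$
\int e^{-I}d\nu=e^{\Phi(t_2)}+\int_{t_1}^{t_2}e^\Phi\,dI\ge\frac c2e^{\Phi_0}\log\frac{t_2}{t_1}.
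$$
Given $\delta>0$, Lemma A.1(b) yields $c_\delta>0$ such that $P(N(s)<c_\delta ne^{-I(s)})\le\delta$ throughout the interval, for large $n$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$ such $s$ carry at most half the mass of $e^{-I}\nu$. On that event $S\ge\frac12c_\delta n\int e^{-I}d\nu$. ∎

## B Location and Size of the Weights

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $\beta>1$, the sequence $P_i=\Gamma_i^{-\beta}/\sum_l\Gamma_l^{-\beta}$ has the Poisson–Dirichlet law $\mathrm{PD}(1/\beta,0)$. A size-biased pick from it is $\mathrm{Beta}(1-1/\beta,1/\beta)$ [20], so $\mathbb E\sum_iP_i^2=1-1/\beta$.

**Proposition B.1.** *Suppose $v(\bar t)\to\infty$ and $\gamma/D_n\to\beta<\infty$. If $\beta\le1$, then $\max_iW_i\to0$ in probability. If $\beta>1$, then the ranked weights converge in law in $\ell^1$ to $(P_i)$, and $R_*/\rho(\bar t)\to1$ in probability. In both cases $V-(1-D_n/\gamma)_+\to0$.*

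*Proof.* *Step 1: a local power law.* Write $v=v(\bar t)$ and fix $\delta\in(0,1)$. By (A.1), $v(t)\asymp v$ on $[\bar te^{-2},\bar te^2]$. On that interval, multiplying $t$ by $e^\delta$ increases $I$ by at least $c\delta v$.

Gaussian measures are log-concave [9], so $\log F(r)$ is concave and increasing. Hence $\log F(\sqrt y)$ is concave in $y$. Let
$$
A=[\rho(\bar te^\delta),\rho(\bar te^{-\delta})].
$$
For $\sqrt y\in A$, the slope of $\log F(\sqrt y)$ lies between its chord slopes over the two adjacent intervals that end at $\rho(\bar te^{\pm2\delta})^2$. We have $d(\rho^2)=-2\,dI/t$. By Lemma A.1(b), both chord slopes lie in $[\frac12\bar te^{-2\delta},\frac12\bar te^{2\delta}]$, up to a factor $1+o_P(1)$.

On $A$, the squared radius is within a factor $e^\delta$ of $\rho(\bar t)^2=D_n/\bar t$. So with probability tending to one,
$$
e^{-4\delta}D_n\le\frac{d\log F}{d\log r}\le e^{4\delta}D_n\quad\text{a.e. on }A,\qquad F(A)\supset\Big[\frac{e^{-c\delta v}}n,\frac{e^{c\delta v}}n\Big]. \tag{B.1}
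$$

*Step 2: the nearest points.* Define $r_n$ by $F(r_n)=1/n$. The variables $U_i=F(R_i)$ are i.i.d. uniform. By (B.1), for $R_i\in A$,
$$
(R_i/r_n)^{-\gamma}=(nU_i)^{-\beta_i},
$$
where $\beta_i$ is within a factor $e^{4\delta}$ of $\gamma/D_n$. Since $\delta$ is arbitrary, the first $m$ ranked values converge in law to $(\Gamma_i^{-\beta})_{i\le m}$, for every $m$. If $\beta\le1$, then $\sum_i\Gamma_i^{-\beta}=\infty$, and so $\max_iW_i\to0$.

*Step 3: the remaining points.* Let $\beta>1$, and take $\delta$ so small that $\beta e^{-4\delta}>\beta'>1$. The points of $A$ with $nU_i>K\geq 1$ contribute at most $\sum_i(nU_i)^{-\beta'}1\{nU_i>K\}$ to $r_n^\gamma S$. This has expectation at most $K^{1-\beta'}/(\beta'-1)$.

For the points beyond $A$, (A.3) gives $\Phi(\bar te^{-\delta/2})-\Phi(\bar te^{-\delta})\ge c\delta v$. Lemma A.2(a) at $\bar te^{-\delta}$, with small $\epsilon$, and Lemma A.2(c) at $\bar te^{-\delta/2}$ show that $S^>(\bar te^{-\delta})/S\to0$. This proves convergence in $\ell^1$. It also shows $P(R_*\in A)\to1$, and $\delta$ can be taken arbitrarily small. ∎

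**Lemma B.2.**

*(a) If $t^*\to\infty$, then $\gamma/R_*^2\to\infty$ in probability.*

*(b) If $t^*=O(1)$, then $P(R_*\le\rho(L))\to0$ for every sequence $L\to\infty$. In particular, $\operatorname{tr}\Sigma/R_*^2=O_P(1)$.*

*(c) If $t^*\asymp1$, $\gamma\to\infty$ and $\gamma\le(1+o(1))D_n$, then $R_*/\rho(t^*)\to1$ in probability.*

*Proof.* (a) Fix $t_0\ge1$. By (A.2), eventually $\gamma\ge D(4t_0)\ge(1+c)D(2t_0)$. It suffices to show $S^>(t_0)/S\to0$, since $R_*\le\rho(t_0)$ implies $\gamma/R_*^2\ge t_0$.

If $\gamma$ is bounded, then $1/4\le v\le D\le\gamma$ and $\Phi\ge\Phi(t_0)$ on $[t_0,t^*]$. Lemma A.2(a) and (d) give the claim.

If $\gamma\to\infty$, put $v=v(t_0)$ and $H=v\gamma/D(t_0)\ge v$. For fixed $M\geq 1$, split the sum $D(t_0)$ according to whether $a_j(t_0)\le1/M$. In that case $a_j(Mt_0)\ge Ma_j(t_0)/2$. Therefore, eventually,
$$
D(t_0)\le4D(Mt_0)/M+2Mv\le4\gamma/M+2Mv .
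$$
So $1/H\le16/M+2M/\gamma$, and $H\to\infty$. By (A.3), $\Phi(2t_0)-\Phi(t_0)\ge cH$. Lemma A.2(c) applies at $2t_0$ because $\bar t\to\infty$. Together with Lemma A.2(a) it gives
$$
S^>(t_0)/S\le\exp\{-cH+\epsilon v+O_P(\sqrt v)\},
$$
which tends to zero for small $\epsilon$.

(b) Suppose first that $\bar t\le C$, where $C\ge1$. Lemma A.1(a) with $\epsilon=1/8$ and (A.1) give
$$
nF(\rho(L))\le O_P(1)\,e^{I(C)-I(L)+v(L)/8}\le O_P(1)\,e^{-v(C)\{\frac14\log(L/C)-\frac18\}}\to0 .
$$
So with probability tending to one, no sample lies within $\rho(L)$.

Otherwise $\bar t\to\infty$ and $t_\gamma\le C$. Then $D\ge(1+c)\gamma$ beyond $2C$. Write $v=v(2C)\geq 1/4$. Lemma A.2(b) at $L$, Lemma A.2(c) at $2C$, and (A.4) give
$$
S^\le(L)/S\le\exp\{-\tfrac12c'v\log(L/2C)+\epsilon v+O_P(\sqrt v)\}\to0 .
$$
The last assertion of (b) follows from $\rho(L)^2\ge\operatorname{tr}\Sigma/(1+L)$.

(c) Here $D(t^*)/\gamma\to1$, so $t_\gamma/t^*\to1$ by (A.2).

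Suppose $v(t^*)$ is bounded. Then $\operatorname{tr}\Sigma^2$ is bounded and $\operatorname{tr}\Sigma\to\infty$. Part (b) and (A.2) give $R_*^2\ge2\operatorname{tr}\Sigma-O_P(1)$. The weights decrease with distance, so $R_*^2$ is stochastically smaller than $R_1^2=2\operatorname{tr}\Sigma+O_P(1)$. The claim follows because $\rho(t^*)^2=2\operatorname{tr}\Sigma-O(1)$.

Suppose $v=v(t^*)\to\infty$. By (A.1)–(A.3), $\Phi(t_\gamma)-\Phi(t_\gamma e^{\pm\delta})\asymp\delta^2v$ for $\delta\in(0,1)$. Apply Lemma A.2(a) at $t_\gamma e^{-\delta}$, part (b) at $t_\gamma e^\delta$, and part (c) at $t_\gamma e^{-\delta'}$. If $\delta'$ and $\epsilon$ are small enough in terms of $\delta$, we obtain $\rho(t_\gamma e^\delta)<R_*\le\rho(t_\gamma e^{-\delta})$ with probability tending to one. ∎

**Lemma B.3.** *For every coordinate $j$,*
$$
\mathbb E\Big[\frac{\gamma(1-W_*)}{R_*^2}Z_{*j}^2\Big]\le\frac54,\qquad \mathbb EZ_{*j}^4\le12 .
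$$
*Consequently, if $\gamma(1-W_*)/R_*^2\to\infty$ in probability, then $\sup_{\|\theta\|\le1}\mathbb E\langle\theta,Z_*\rangle^2\to0$.*

*Proof.* The derivative of $Z_{ij}W_i$ in $X_{ij}$ is $W_i-\gamma W_i(1-W_i)Z_{ij}^2/R_i^2$, which is bounded. By Gaussian integration by parts, its expectation equals $\mathbb E[W_iZ_{ij}X_{ij}]/\lambda_j$. We have $Z_{ij}X_{ij}\ge-x_j^2/4$. Summing over $i$ gives the first bound.

With all other variables fixed, $W_i$ is nonincreasing in $|Z_{ij}|$. Chebyshev's association inequality and $\mathbb E(W_i\mid x)=1/n$ then give $\mathbb EZ_{*j}^4\le\mathbb EZ_{1j}^4=12\lambda_j^2$.

Under the last hypothesis, the two bounds imply $\sup_j\mathbb EZ_{*j}^2\to0$. Changing the sign of coordinate $j$ of all points preserves their joint law and the weights. Hence $\mathbb EZ_{*j}Z_{*l}=0$ for $j\ne l$, which completes the proof. ∎

## C Proof of Theorem 3.1 and Corollary 3.2

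Steps 1 and 2 show that (3.1) is equivalent to $V\to0$. Steps 3 and 4 treat the bias. The implication (i)$\Rightarrow$(ii) is immediate.

*Step 1: the variance when $v(\bar t)\to\infty$.* By (A.1), $\bar t_{n/k}/\bar t\to1$ and $D_{n/k}/D_n\to1$ for fixed $k$. If (3.1) holds, Proposition B.1 gives $V\to0$. If it fails, then $\gamma\ge(1+c)D_n$ along a subsequence. The largest weight is nondecreasing in $\gamma$. Applying the proposition at level $(1+c)D_n$ shows that $V\not\to0$.

*Step 2: the variance when $v(\bar t)\le C$.* By (A.2), $\bar t\to\infty$ and $I(1)=O(1)$. Also $1/4\le v\le C$ on $[1,\bar t]$.

Assume (3.1). Choose $k_n\to\infty$ so slowly that $k_n\le\sqrt n$ and $(\gamma/D_{n/k_n}-1)_+\log k_n\le1$. By (A.3), $\Phi\ge\Phi(\bar t)-1$ on $[\bar t_{n/k_n},\bar t]$. The ratio of these endpoints tends to infinity. Since $ne^{\Phi(\bar t)}=\rho(\bar t)^{-\gamma}$, Lemma A.2(d) gives $S\rho(\bar t)^\gamma\to\infty$.

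For fixed $k$ we have $v(\bar t_{nk})\le C+4\log k$. Lemma A.1(a) with $\epsilon=1/8$ gives $nF(\rho(\bar t_{nk}))\le O_P(1)k^{-1/2}$, uniformly in $k$. By (A.1),
$$
\gamma\log\{\rho(\bar t)/\rho(\bar t_{nk})\}\le(\gamma/D_n)\log k .
$$
Thus $\max_iR_i^{-\gamma}=O_P(\rho(\bar t)^{-\gamma})$, and $\max_iW_i\to0$.

Conversely, suppose $\gamma\ge(1+c)D_{n/k}$ along a subsequence. This remains true when $k$ is increased. Let $t=\bar t_{n/k}$. By Lemma A.1(b), $nF(\rho(t))=ke^{O_P(1)}$. For a large fixed $k$, we therefore have $P(N(t)\ge1)\ge1/2$ and $N(t)=O_P(1)$. Lemma A.2(a) gives $S^>(t)\rho(t)^\gamma=O_P(1)$. On $\{N(t)\ge1\}$,
$$
\max_iW_i\ge\frac1{N(t)+S^>(t)\rho(t)^\gamma}.
$$
Hence $V\not\to0$.

*Step 3: (iii) implies (i).* We have $V\to0$ and $t_\gamma\to\infty$. If $\bar t\le C$ along a subsequence, then $\gamma\ge D(2C)\ge(1+c)D_n$ by (A.2), contrary to (3.1). So $t^*\to\infty$. Lemma B.2(a) and $W_*\to0$ verify the hypothesis of Lemma B.3. For $\eta\in\mathcal H_q$, Jensen's inequality gives
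$$
B\le\sum_{l\le q}\mathbb E\langle\theta_l,Z_*\rangle^2\to0
$$
uniformly over the class.

*Step 4: (ii) implies (iii).* By (2.1), $V\to0$, so (3.1) holds. Suppose that $t_\gamma$ is bounded along a subsequence.

Let $w(r)=\mathbb E(W_1\mid R_1=r,x)$ and $y=R_*^2-Z_{*1}^2$. Given $x$ and the other coordinates of $Z_*$, the density of $Z_{*1}$ is proportional to
$$
e^{-(z+x_1)^2/2}\,w\big(\sqrt{z^2+y}\big). \tag{C.1}
$$
Pairing $z$ with $-z$ gives
$$
\mathbb E(Z_{*1}\mid x)=-\mathbb E\big\{|Z_{*1}|\tanh(x_1|Z_{*1}|)\mid x\big\}.
$$
Since $B\ge\mathbb E\big[\mathbb E(Z_{*1}\mid x)^2\big]$ and $B\to0$, it follows that $Z_{*1}\to0$ in probability.

We have $\operatorname{tr}\Sigma\ge1$ and $\gamma=D(t_\gamma)\le C\operatorname{tr}\Sigma$. By Lemma B.2(b), for some $c>0$ the event $\{y\ge c\gamma,\ |x_1|\le2\}$ eventually has probability at least $1/2$. On this event, for $|z|\le1$,
$$
w(\sqrt y)\ge w\big(\sqrt{z^2+y}\big)\ge(1+1/y)^{-\gamma/2}w(\sqrt y)\ge e^{-1/(2c)}w(\sqrt y).
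$$
By (C.1), the conditional probability of $|Z_{*1}|\le\epsilon$ is then at most $C\epsilon$. This contradicts $Z_{*1}\to0$. Hence $\kappa_\gamma\to0$. ∎

*Proof of Corollary 3.2.* (a) If the rule is benign, then $\bar t\to\infty$ by Step 3. By (A.1) and (A.2), $\log n\ge\frac18\operatorname{tr}\Sigma^2\log\bar t$, so $\operatorname{tr}\Sigma^2=o(\log n)$. Conversely, this condition and (A.2) give $\bar t_{\sqrt n}\to\infty$. Then $\gamma=D_{\sqrt n}$ satisfies (iii).

(b) Here $D(t)=d\{1-(1+t)^{-2}\}$. So $\kappa_\gamma\to0$ means $\liminf\gamma/d\ge1$. If $d=o(\log n)$, then $D_{n/k}/d\to1$. Combine these facts with (a).

(c) A Riemann sum gives $D(t)\sim C_bt^{1/b}$. Since $\partial(I+D/2)=D/2$, we get $I\sim(b-1)D/2$. Hence $D_{n/k}\sim2\log n/(b-1)$. Also $\kappa_\gamma\to0$ if and only if $\gamma\to\infty$.

(d) For fixed $t$, $D(t)\to s\{1-(1+t)^{-2}\}$. So $\kappa_\gamma\to0$ if and only if $\gamma\ge s$. For fixed $L$, $I(L/\tau^2)=s\log(1/\tau)+O(1)$. Hence $\tau^2\bar t_{n/k}\to\infty$ and $D_{n/k}\to d$. ∎

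## D Proof of Theorem 4.1

*Step 1: reduction to one coordinate.* Assumption A.3 says $v(\bar t)\to\infty$. Proposition B.1 gives $V=V_0+o(1)$, where $V_0=(1-D_n/\gamma)_+$.

Let $M_j=\sum_iW_iZ_{ij}$. Sign symmetry gives $B=\sum_j\theta_j^2\,\mathbb EM_j^2$. It suffices to show, for every sequence $j=j(n)$, that
$$
\mathbb EM_j^2=\frac{\lambda_j}{(1+t^*\lambda_j)^2}+V_0\frac{\lambda_j}{1+t^*\lambda_j}+o(1). \tag{D.1}
$$
Assume $\lambda_j\to\lambda$, $t^*\to t\in[0,\infty]$ and $\max(1,\gamma/D_n)\to\beta$. Lemma B.3 gives $\mathbb EM_j^4\le12$. So it is enough to find the limit law of $M_j$.

If $t=\infty$, the right side of (D.1) tends to zero. By Proposition B.1, $1-W_*$ is bounded away from zero in probability. Lemmas B.2(a) and B.3 show that the left side tends to zero as well. From now on let $t<\infty$.

*Step 2: removing the coordinate.* We claim that $\gamma/R_*^2\to\beta t$ in probability. Note that $D(t^*)=\min(\gamma,D_n)$. For $t>0$, the claim follows from Proposition B.1 when $\beta>1$, and from Lemma B.2(c) when $\beta=1$. For $t=0$, it follows from Lemma B.2(b), since $\gamma=O(t^*\operatorname{tr}\Sigma)$.

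Let $y_i=R_i^2-Z_{ij}^2$. Since $\gamma\to\infty$ and $Z_{*j}=O_P(1)$, also $\gamma/y_*\to\beta t$. For $\delta_n\to0$ slowly enough, the set $G=\{i:|\gamma/y_i-\beta t|\le\delta_n\}$ has total weight $1-o_P(1)$. For $i\in G$ put
$$
W_i'=\frac{y_i^{-\gamma/2}}{\sum_{l\in G}y_l^{-\gamma/2}},\qquad h_i=\Big(1+\frac{Z_{ij}^2}{y_i}\Big)^{-\gamma/2}.
$$
On $G$, the weight $W_i$ is proportional to $W_i'h_i$. The pair $(G,W')$ is independent of the $j$th coordinates of all the points.

Let $h(z)=e^{-\beta tz^2/2}$. By this independence and dominated convergence,
$$
\mathbb E\sum_{i\in G}W_i'(1+|Z_{ij}|)\,|h_i-h(Z_{ij})|\to0.
$$
By Jensen's inequality, $\sum_GW_i'h(Z_{ij})$ is bounded away from zero in probability. By the Cauchy–Schwarz inequality, indices outside $G$ contribute $o_P(1)$ to $M_j$. Therefore
$$
M_j=\frac{\sum_GW_i'h(Z_{ij})Z_{ij}}{\sum_GW_i'h(Z_{ij})}+o_P(1). \tag{D.2}
$$
Given $x_j$, the $Z_{ij}$ are i.i.d. $N(-x_j,\lambda_j)$. In the limit $x_j\sim N(0,\lambda)$, and tilting $N(-x_j,\lambda)$ by $e^{-tz^2/2}$ gives
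$$
Q=N\Big(-\frac{x_j}{1+t\lambda},\ \frac{\lambda}{1+t\lambda}\Big).
$$

*Step 3: the case $\beta=1$.* Let $i_0$ maximize $W_i'$. Then $W_{i_0}\ge(1-o_P(1))W'_{i_0}h_{i_0}$, and $h_{i_0}$ is bounded away from zero in probability. Since $\max_iW_i\to0$, also $\max_iW_i'\to0$.

Apply Chebyshev's inequality to both sums in (D.2), conditionally on $W'$ and $x_j$. This shows that $M_j$ is the mean of $Q$ plus $o_P(1)$. Thus $\mathbb EM_j^2\to\lambda/(1+t\lambda)^2$, which is (D.1).

*Step 4: the case $\beta>1$.* Now $\bar t=t^*$ is bounded. Deleting $\lambda_j$ changes $D$, $I$ and $v$ by $O(1)$ on bounded intervals. Since $v(\bar t)\to\infty$, it changes $\bar t$, $D_n$ and $\rho(\bar t)$ by factors $1+o(1)$.

Apply Proposition B.1 to the reduced spectrum. If $\delta_n\to0$ slowly enough, $G$ carries all but $o_P(1)$ of its weight. So the ranked $W_i'$ converge in law in $\ell^1$ to $(P_i)$. By (D.2), $M_j$ converges in law to
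$$
\frac{\sum_i\Gamma_i^{-\beta}h(z_i)z_i}{\sum_i\Gamma_i^{-\beta}h(z_i)},
$$
where, given $x_j$, the $z_i$ are i.i.d. $N(-x_j,\lambda)$ and independent of $(\Gamma_i)$.

By the Poisson mapping theorem, the points $(\Gamma_ih(z_i)^{-1/\beta},z_i)$ form a Poisson process. Because $h^{1/\beta}(z)=e^{-tz^2/2}$, its intensity is proportional to $ds\otimes Q$. The limit therefore has the law of $\sum_iP_i\tilde z_i$, where the $\tilde z_i$ are conditionally i.i.d. from $Q$ and independent of $(P_i)$. Its second moment is
$$
\frac{\lambda}{(1+t\lambda)^2}+\Big(1-\frac1\beta\Big)\frac{\lambda}{1+t\lambda}.
$$
This proves (D.1). ∎

## E Proofs of Theorems 5.1 and 5.2

For $\zeta\sim N(0,\Sigma)$ and $0<\delta\le1$, the inequality of Laurent and Massart [17, Lemma 1] gives
$$
P\Big(\Big|\frac{\|\zeta\|^2}{\operatorname{tr}\Sigma}-1\Big|>\delta\Big)\le2\exp\Big(-c\delta^2\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\Big).
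$$
Take $\delta=1/(10\gamma)$. By A.2′ and a union bound, there is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which the following hold for all $n+1$ points.

- Each point of component $\ell$ is within $1.1\tau_\ell$ of $\mu_\ell$.
- Squared distances within component $\ell$ lie in $2\tau_\ell^2[1-\delta,1+\delta]$.

On $\mathcal E$, distances within component $\ell$ lie in $[1.3\tau_\ell,1.5\tau_\ell]$. By A.1′, distances from it to other components are at least $3.8\tau_\ell$.

Let $J$ be the component of $x$, and let $N$ be the number of training points in it. For any estimator,
$$
\mathbb E(\widehat\eta(x)-\eta_J)^2=\mathrm{MSE}+\mathbb E(\eta(x)-\eta_J)^2 .
$$
The balls of radius $1.1\tau_\ell$ around the $\mu_\ell$ are disjoint, so the last term is at most $n^{-3}$. Since $\mathcal R_n,\mathcal K_n\ge1/n$, it suffices to bound the left side.

*Proof of Theorem 5.1.* (a) On $\mathcal E\cap\{N\ge1\}$, the weights in component $J$ are within a factor $2$ of each other. All other weights are smaller, and their sum is at most $n2^{-\gamma}\le1/n$. Given the covariates and their components, the squared bias is thus at most $n^{-2}$, and the variance is at most $1/(2N)$. When $N=0$ or $\mathcal E$ fails, the loss is at most $1$. Now use
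$$
\mathbb E\Big(\frac1{N+1}\,\Big|\,J=\ell\Big)\le\min\Big(1,\frac1{np_\ell}\Big).
$$

(b) Draw the $\eta_\ell$ independently and uniformly from $[0,1]$, and reveal all component labels. The Bayes risk from $N$ Bernoulli observations is $1/\{6(N+2)\}$. By Jensen's inequality, the risk is at least
$$
\sum_\ell\frac{p_\ell}{6(np_\ell+2)}\ge\frac{\mathcal R_n}{18}.
$$

(c) Use the same prior, and condition on the covariates and their components. The $\eta_\ell$ have variance $1/12$, the label noises have variance $1/6$, and all are uncorrelated. Consider any weights $w$ that do not depend on the labels, and let $w_J$ be their total on component $J$. The conditional risk is at least
$$
\frac{\|w\|^2}6+\frac{(1-w_J)^2}{12}. \tag{E.1}
$$
For a rank-weighted rule, put $k=1/(8\|w\|^2)\in(0,\infty]$. If $N\le2k$, then $|w_J|\le\sqrt N\|w\|\le1/2$. If $p_\ell\le k/n$, Markov's inequality gives $P(N\le2k\mid J=\ell)\ge1/2$. The risk is therefore at least
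$$
\frac1{48k}+\frac1{96}\sum_{p_\ell\le k/n}p_\ell\ge\frac{\mathcal K_n}{96}. \qquad ∎
$$

*Proof of Theorem 5.2.* Let $L=\lceil\log^2n\rceil$, $\gamma=2\log_2n$ and $d\ge C_0\gamma^2\log n$. Take $L$ pairs of equally weighted components. In pair $l$, both covariances are $\tau_l^2I_d/d$ with $\tau_l=10^l$, and the two centers are $6\tau_l$ apart. Place different pairs far enough apart that A.1′ holds. For large $n$, $\mathcal R_n=2L/n$.

Suppose $\sup\mathrm{MSE}\to0$. By (E.1), component $J$ receives weight at least $0.9$ with probability tending to one. With probability tending to one, $\mathcal E$ also holds and all component sizes are within a factor $2$ of each other.

If these events occur with $x$ in pair $l$, then its own component is at distance at least $\tau_l$, and the partner component is at distance at most $8.2\tau_l$. Hence
$$
K(\tau_l)>0,\qquad K(\tau_l)\ge4K(10\tau_l). \tag{E.2}
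$$
This is a deterministic property of $l$, and the pair containing $x$ is uniformly distributed. So (E.2) holds for all but $o(L)$ indices.

For all but $o(L)$ values of $l$, at least $\log_2n$ smaller indices satisfy (E.2). For these $l$ we have $K(0)>0$ and $K(0)\ge n^2K(\tau_l)$. On $\mathcal E$, a training point in pair $l$ is at distance at least $\tau_l$ from every other training point. Its own label therefore receives weight at least $1-1/n$. These points form a fraction $1-o_P(1)$ of the sample. ∎
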